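# An Approximation Dichotomy for Binary Networked Public Goods Games with a Common Strictly Increasing Benefit Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Binary Networked Public Goods (BNPG) game, each vertex of an undirected graph chooses whether to pay for a good that also benefits its neighbors. Pure equilibria need not exist, and Maiti and Dey asked whether finding a mixed one is PPAD-hard. We settle this separately for every strictly increasing, rational-valued benefit function $g$, when all players share $g$ and have individual costs. If $g$ is concave, convex, or in one of two further explicit families, the problem has an FPTAS. For every other $g$ it is PPAD-complete, even with constant error, bounded degree and a fixed finite set of costs. One of the two further families contains functions for which the problem is CLS-complete at exponentially small error. We also prove PPAD-completeness for one fixed utility function common to all players.

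## 1 Introduction

Vaccinating, reporting a crime and maintaining shared software are costly to the person who acts and useful to the people around her. Networked public goods games model such decisions by placing the players on a graph [3]. In the binary version [20], a player either contributes or does not, and her benefit is a function $g$ of the number of contributors in her closed neighborhood.

The function $g$ describes the good. It is concave if the good has diminishing returns, and S-shaped if the good needs a critical mass. In a *homogeneous* game all players have the same $g$ and differ only in their costs and positions.

Algorithmic work on BNPG games has concentrated on pure equilibria, whose existence is NP-complete to decide. Mixed equilibria always exist, so they are the natural alternative prediction, provided that they can be found. Maiti and Dey [17] asked whether finding one is PPAD-hard. We determine, for each strictly increasing rational-valued $g$, the complexity of approximating an equilibrium of a homogeneous game.

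### 1.1 Related Work

Yu et al. [20] and Yang and Wang [19] established NP-completeness for pure equilibria, and [17] gave a parameterized analysis. Fixed best-response patterns are studied in [11, 12, 15].

The closest results on mixed equilibria concern *directed* networks. Papadimitriou and Peng [18] proved PPAD-hardness there, and Do Dinh and Hollender [7] found the tight approximation threshold for well-supported equilibria. Their hard games have a concave benefit function, which is easy on undirected graphs. Liu [16] recently proved PPAD-hardness for two-strategy anonymous games. These are BNPG games on a complete graph with player-specific benefit functions, and they are tractable for constant error [5]. The hardness results for two-team polymatrix games [1, 2] also deal with mutual influence, for inverse-polynomial error and freely chosen edge payoffs. We know of no earlier constant-error hardness result, or classification, for mixed equilibria of undirected BNPG games.

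We borrow the use of pendant contributors from [17], and the use of matching pennies to transmit a probability from [4].

### 1.2 Benefit Functions

Let $d_k=g(k+1)-g(k)>0$ for $k\ge0$. Four classes of functions appear in the classification.

- *Concave:* $(d_k)$ is non-increasing.
- *Convex:* $(d_k)$ is non-decreasing.
- *Geometric:* $d_k=\mu+\lambda(-r)^k$ for all $k$, where $\lambda\ne0$ and $0<r\le1$.
- *Saturated:* $d_k=\max_jd_j$ for all $k\ge2$.

We call $g$ *irregular* if it is in none of them. For example, $g$ is irregular if it is S-shaped, meaning that $(d_k)$ is first non-decreasing, then non-increasing, and not monotone.

## 2 Preliminaries

Fix a strictly increasing $g:\mathbb N\cup\{0\}\to\mathbb Q$. An instance of $\mathrm{Nash}(g)$ consists of a simple undirected graph on $n$ players, rational costs $c_v>0$, the values $g(0),\dots,g(n)$, and an error $\varepsilon>0$. The *count* $n_v$ is the number of neighbors of $v$ who play 1. Playing $a\in\{0,1\}$ gives $v$ the utility $g(a+n_v)-ac_v$. The game is *fully homogeneous* if all costs are equal.

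In a mixed profile $x$, player $v$ plays 1 with probability $x_v$. Put $B_v=\mathbb E[d_{n_v}]$. Her *regret* is
$$(1-x_v)\max(B_v-c_v,0)+x_v\max(c_v-B_v,0).$$
The task is to find an *$\varepsilon$-equilibrium*, a profile in which every regret is at most $\varepsilon$. An FPTAS does so in time polynomial in the input size and $1/\varepsilon$.

The map that sends $x_v$ to $x_v+B_v-c_v$, truncated to $[0,1]$, is polynomial-time computable and Lipschitz. Its approximate fixed points are approximate equilibria, so $\mathrm{Nash}(g)$ is in PPAD [8].

We write
$$F_k(y_1,\dots,y_j)=\mathbb E[d_{k+Y_1+\dots+Y_j}],\qquad e_k=d_{k+1}-d_k,\qquad \varphi_k(y)=(1-y)e_k+ye_{k+1},$$
where the $Y_l$ are independent Bernoulli variables with means $y_l$. The slope of $F_k(y,y')$ in $y'$ is $\varphi_k(y)$.

**Two gadgets.** A pendant player of cost $\min(d_0,d_1)/2$ always plays 1. Giving a player *shift* $k$ means attaching $k$ such players to her. We do not list them among her neighbors.

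A *switch* at $v$ is a player whose only neighbor is $v$, with shift $k$ and cost $F_k(\theta)$, where $0<\theta<1$. If $e_k>0$, it plays 0 when $x_v<\theta$ and 1 when $x_v>\theta$. If $e_k<0$, it does the opposite. Both kinds exist when $(d_k)$ is not monotone.

**Source problems.** An instance of Pure-Circuit is a set of nodes, each the output of exactly one gate. Each gate involves three distinct nodes. A solution assigns $0$, $1$ or $\bot$ to every node so that the following hold.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Pure-Circuit is PPAD-complete even if every node occurs in a bounded number of gates [6, Theorem 2.1 and Remark 2]. Finding a Karush–Kuhn–Tucker (KKT) point of a rational quadratic polynomial over $[0,1]^n$ is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [10].

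## 3 Technical Contributions

Our main result is the following dichotomy.

**Theorem 1.** *Let $g$ be strictly increasing and rational-valued. If $g$ is concave, convex, geometric or saturated, then $\mathrm{Nash}(g)$ has an FPTAS. Otherwise it is PPAD-complete, even when the error, the maximum degree and the finite set of allowed costs are fixed in terms of $g$.*

The hardness proof [Theorem 2] must build one-way influence from undirected edges, with no freedom to design $g$. We encode a variable in a path of players and join two paths by a pair of players. The two directions of this link can be given different strengths whenever $g$ is irregular. By combining links of both orientations and signs, we cancel one direction to first order.

For geometric $g$ the interaction is symmetric in logarithmic coordinates, and equilibria can be read off a quadratic program. This gives an FPTAS [Theorem 10]. When $r<1$, the problem is CLS-complete for error given in binary [Theorem 11]. When $r=1$, a greedy algorithm finds an exact equilibrium [Theorem 12]. Saturated functions reduce to forests [Theorem 13]. Concave and convex functions are handled by a known potential argument [Observation 14].

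## 4 Results

Proofs of statements marked $\star$ are in the appendix.

### 4.1 Hardness Results

**Theorem 2.** *For every irregular $g$ there are $\varepsilon>0$, an integer $D$ and a finite set of costs such that $\mathrm{Nash}(g)$ is PPAD-complete with error $\varepsilon$, maximum degree at most $D$, and costs from that set.*

We first locate a part of the sequence $(d_k)$ on which to build the gadgets.

**Definition 3.** Let $\sigma\in\{0,1\}$, $s=1-2\sigma$ and $t\in\{1,-1\}$. Given $i$, put $a_l=s(d_{i+lt}-d_i)$. The pair $(i,t)$ is a *$\sigma$-peak* if $i\ge0$, $i+2t\ge0$ and $a_1,a_2<0$. It is *usable* if it has one of the following types.

- (A) $i+3t\ge0$ and $a_3<0$.
- (B) $t=-s$, $i-t\ge0$, and some pair $(b,s)$ is also a $\sigma$-peak.
- (C) $t=-1$, $a_1\le a_2$, and $d_{l+2}=d_l$ for all $l\ge i-1$.

Its *base* is $k=i-2$ if $t=-1$, and $k=\max(i-1,0)$ if $t=1$.

**Lemma 4 ($\star$).** *If $g$ is irregular, there are $\sigma$ and a usable $\sigma$-peak, with base $k$, such that*

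1. *$e_\sigma,e_{\sigma+1},\dots$ contains a positive and a negative term;*
2. *$\varphi_k$, $\varphi_{k+1}$ and the functions $\varphi_L$ with $e_{L+\sigma}\ne0$ span a two-dimensional space.*

Fix such a peak and one of its types, and let $h=(1-t)/2$. We choose small rational constants in the following order: $p$, then $\omega$ and $\omega'$, and last of all $\delta$. The constants in $O(\delta)$ and $O(\delta^2)$ may depend on all earlier choices.

The main players of the construction have a *corner* $o\in\{0,1\}$. Such a player has *displacement* $|x_v-o|$ and *drive* $(1-2o)(B_v-c_v)$. If she best-responds, positive drive forces displacement 1 and negative drive forces displacement 0.

**Chains.** A *chain* is a path that alternates between *cells* $0,\dots,K$ and *hubs* $1,\dots,K$, where $K$ is odd. Hub $j$ lies between cells $j-1$ and $j$. Cells have corner $\sigma$ and displacements $z_j$. Hubs have corner $h$ and displacements $u_j$.

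Some inner cells, no two consecutive, are *ports*. A port has one more neighbor, its *terminal*, with corner $y_0=i-k-2h\in\{0,1\}$. Cells may also have a neighbor called a *guard*.

- In type A, each cell that is not a port has a switch as its guard, with corner $h$. Its displacement is 0 if $z_j<2\delta$ and 1 if $z_j>2\delta$.
- In type B there are no guards.
- In type C every cell has the following guard, with corner 0.

**Lemma 5 ($\star$).** *In type C there are constants $\theta,\tau\in(0,1)$ and a tree of players whose root can be attached to a cell $j$ with the following effect. If the players of the tree best-respond, the root plays 1 with probability at most $\tau$. This probability is $0$ if $z_j<\theta$, and is $\tau$ if $z_j>1-\theta$.*

Each cell gets the shift that makes its count $i$ when all its neighbors are at their corners. These shifts are non-negative, and a port has shift $k$.

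Consider a port whose guard, if any, is at its corner. Let $C(u,u',w)$ be its value of $s(B-d_i)$, as a function of the displacements of its two hubs and its terminal. Then
$$C(u,u',0)=a_1(u+u'-2uu')+a_2uu'.$$
We choose the costs so that, when the guards are at their corners, the cells have drives
$$D_0=|a_1|(p+\beta\delta-u_1),\qquad D_K=|a_1|(p-u_K),$$
$$D_j=C(u_j,u_{j+1},w_j)-C(p,p,\omega_j)\qquad(0<j<K).$$
At a port, $w_j$ is the displacement of the terminal and $\omega_j\in\{\omega,\omega'\}$. At other cells $w_j=\omega_j=0$. The rational number $\beta$ is the *bias* of the chain.

Each hub has drive $H(z_{j-1},z_j)-H(\delta,0)$, where $H$ is symmetric, affine in each argument, and $H(0,0)=0$. The shift of the hub determines $H$, and we choose it so that $H(1,0)>0$.

- In type A this is possible by Lemma 4(1), since shift $L$ gives $H(1,0)=ts\,e_{L+\sigma}$.
- In type B we make the count $b$ when both cells are at their corner. Then also $H(1,1)>0$.
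- In type C we make that count an index $b\ge i+1$ with $d_b=\max(d_{i-1},d_i)$. Then $H(z,z')=|a_1|(z+z'-2zz')$.

**Lemma 6.** *Suppose that all players of a chain and its attached gadgets best-respond, while the terminals play arbitrarily. Then $z_j\le\delta$ for all $j$, and all guards are at their corners.*

*Proof.* Call a cell *blocked* if $s(B-d_i)$ is at most a negative constant that depends only on $g$. The cost of a cell is arbitrarily close to $d_i$ when our constants are small. Hence a blocked cell has displacement 0.

In types A and B, a cell is blocked if all its hubs have displacement 1. Indeed, its count is then $i+t$ or $i+2t$, or, in type A only, $i+3t$.

*Type A.* A cell whose guard has displacement 1 is blocked for the same reason. So cells that are not ports have $z_j\le2\delta$. If $z>\delta$ and $z'\le2\delta$, then $H(z,z')>H(\delta,0)$. A port with $z_j>\delta$ would therefore push both its hubs to displacement 1 and be blocked, a contradiction. The same argument now applies to the other cells.

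*Type B.* Since $H(1,0)$ and $H(1,1)$ are positive, $z>\delta$ implies $H(z,z')>H(\delta,0)$ for every $z'\in[0,1]$. So a cell with $z_j>\delta$ would be blocked.

*Type C.* The count of a cell is at least $i-2$, and $s(d_l-d_i)\le0$ for all $l\ge i-2$.

Suppose that $\delta<z_j<1-\delta$. As $H(z,z')\ge|a_1|\min(z,1-z)$, the hubs of the cell have displacement 1. Its count then lies in $\{i-2,i-1\}$ with probability at least $1-\tau$, so it is blocked.

Suppose that $z_j\ge1-\delta$. Then the guard plays 1 with probability $\tau$. The count has the parity of $i-1$ with probability at least $\min(\tau,1-\tau)$, so again the cell is blocked.

Finally, $z_j\le\delta$ puts each guard at its corner. ∎

**Couplers.** A *coupler* joins ports $m,m'$ of two different chains by an edge between their terminals $\nu,\nu'$. The terminals have shifts $L,L'$ with $e_{L+\sigma}e_{L'+\sigma}<0$. The ports use the constants $\omega$ and $\omega'$, respectively. With $y=|y_0-\omega|$ and $y'=|y_0-\omega'|$, we set
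$$c_\nu=F_L(y',\sigma),\qquad c_{\nu'}=F_{L'}(y,\sigma).$$

Suppose that the ports have displacements $z,z'\le\delta$. Then $B_{\nu'}-c_{\nu'}$ is affine in $x_\nu$, with slope $e_{L'+\sigma}+O(\delta)$ and a root in $(0,1)$. The same holds for $\nu$, with a slope of the opposite sign. The terminals thus play matching pennies, and in their unique equilibrium each makes the other indifferent. This gives
$$x_\nu=y-\frac{s\,\varphi_{L'}(y)}{e_{L'+\sigma}}\,z'+O(\delta^2),\tag{1}$$
and symmetrically for $\nu'$.

If the hubs of $m$ have displacements $u,u'=p+O(\delta)$, the drive of $m$ divided by $|\partial_uC(p,p,\omega)|$ is therefore
$$-(u-p)-(u'-p)+\kappa z'+O(\delta^2)\tag{2}$$
for a rational constant $\kappa$. Define $\kappa'$ in the same way at $m'$.

**Lemma 7.** *There are shifts $L,L'$ and an arbitrarily small $p$ for which $|\kappa|\ne|\kappa'|$ holds for some arbitrarily small $\omega,\omega'$.*

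*Proof.* Let $q=|h-p|$ and $\alpha=(1-q)\varphi_k+q\varphi_{k+1}$. At $(q,q,y')$, the function $F_k$ has slope $\alpha(y')$ in its first argument and $\alpha(q)$ in its third. Hence
$$|\kappa'|=\left|\frac{\alpha(q)}{e_{L+\sigma}}\cdot\frac{\varphi_L(y')}{\alpha(y')}\right|.$$

The numbers $d_k,\dots,d_{k+3}$ include $d_i$ and $d_{i+t}$, so $\varphi_k$ and $\varphi_{k+1}$ are not both zero. By Lemma 4(2), there is $L$ with $e_{L+\sigma}\ne0$ such that they are not both multiples of $\varphi_L$. Choose $L'$ by Lemma 4(1).

For all but finitely many $p$, the function $\alpha$ is not a multiple of $\varphi_L$, and
$$\alpha(q)=(1-q)^2e_k+2q(1-q)e_{k+1}+q^2e_{k+2}\ne0.$$
Then $|\kappa'|$ takes each value for only finitely many $\omega'$, while $\kappa$ does not depend on $\omega'$. ∎

The *value* of a chain is $\zeta=z_0/\delta$. For a port $j$, let $\kappa_j\in\{\kappa,\kappa'\}$ be its coefficient in (2), and let $z'_j$ be the displacement of the port coupled to it. Define
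$$\Sigma=\beta+\sum_{\text{ports }j}(-1)^j\kappa_jz'_j/\delta .$$

**Lemma 8.** *Suppose that the players of a chain, of its couplers and of the chains coupled to it all best-respond, including their attached gadgets. Then $z_j=\delta\zeta$ for even $j$, and $z_j=\delta(1-\zeta)+O(\delta^2)$ for odd $j$. Moreover, for a constant $M$, we have $\zeta=1$ if $\Sigma>M\delta$, and $\zeta=0$ if $\Sigma<-M\delta$.*

*Proof.* By Lemma 6 all $z_j\le\delta$, so all $D_j\le0$, with equality if $z_j>0$. By (1), $w_j=\omega_j+O(\delta)$. Put $\bar u_j=u_j-p$. The end cells give $\bar u_1\ge\beta\delta$ and $\bar u_K\ge0$.

*Step 1: every $u_j<4p$.* On $[4p,1]\times[0,1]$, the function $C(u,u',0)$ is largest at a corner, so it is at most $4pa_1$ for small $p$. On the other hand, $C(p,p,0)=2pa_1+(a_2-2a_1)p^2$. Since $\omega,\omega',\delta$ are small relative to $p$, a hub with $u_j\ge4p$ gives both its cells negative drive. They then have displacement 0, which forces $u_j=0$, a contradiction.

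On $[0,4p]^2$ the slopes of $C$ in $u$ and $u'$ are close to $a_1$. So every inner cell satisfies
$$D_j=-\lambda_j\bar u_j-\lambda'_j\bar u_{j+1}+O(\delta),\qquad \lambda_j,\lambda'_j\in[\,|a_1|/2,\;2|a_1|\,].\tag{3}$$

*Step 2: every hub has drive zero.* By Step 1 no hub has positive drive. If hub $j$ has negative drive, then $\bar u_j=-p$. Also $z_j<\delta$, because $H$ is strictly increasing in each argument on $[0,\delta]^2$.

Suppose more generally that $\bar u_j\le-c$ for a constant $c>0$, and that $z_j<\delta$. Then $j<K$, and (3) gives $\bar u_{j+1}\ge c/5$. So hub $j+1$ has drive zero, whence $z_{j+1}>0$ and $D_{j+1}=0$. We have $j+1<K$, because $D_K=0$ would mean $\bar u_K=0$. Now (3) gives $\bar u_{j+2}\le-c/25$. Hub $j+2$ has non-positive drive, so $z_{j+2}<\delta$.

The hypothesis thus passes from $j$ to $j+2\le K$. This cannot continue indefinitely, so no hub has negative drive.

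Hence $H(z_{j-1},z_j)=H(\delta,0)$ for all $j$. By symmetry and monotonicity of $H$, the even cells share one displacement and the odd cells share another. Also $z_0+z_1=\delta+O(\delta^2)$, and one of $z_0,z_1$ is 0 exactly when the other is $\delta$.

*Step 3: every $\bar u_j=O(\delta)$.* Suppose that $z_0>0$. Then $D_j=0$ for even $j$, and $\bar u_1=\beta\delta$. Applying (3) from left to right gives $\bar u_j\le O(\delta)$ for odd $j$, and $\bar u_j\ge-O(\delta)$ for even $j$. Applying it from right to left, starting from $\bar u_K\ge0$, gives the opposite bounds. If $z_0=0$, the odd cells have drive zero, and we exchange the roles of the two ends.

*Step 4: summing the drives.* Normalize the drives of the inner cells as in (2), and divide $D_0$ and $D_K$ by $|a_1|$. In the alternating sum of the normalized drives every $\bar u_j$ cancels, which leaves $\delta\Sigma+O(\delta^2)$.

All drives are non-positive. If the sum is positive, some odd cell has negative drive, so $z_1=0$ and $\zeta=1$. If it is negative, some even cell has negative drive, so $\zeta=0$. ∎

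*Proof of Theorem 2.* We reduce from Pure-Circuit with boundedly many gates per node. Create one chain for every node $v$, with value $\zeta_v$ and sum $\Sigma_v$.

Consider a coupler with its $\kappa$-end at port $j$ of $v$ and its $\kappa'$-end at port $j'$ of $v'$. Call $(-1)^{j+j'}$ its *sign*. By Lemma 8, up to additive constants and $O(\delta)$, it adds $(-1)^{j+j'}\kappa\zeta_{v'}$ to $\Sigma_v$ and $(-1)^{j+j'}\kappa'\zeta_v$ to $\Sigma_{v'}$.

Let $N$ be a common denominator of $\kappa$ and $\kappa'$. Join $v$ and $v'$ by

- $N|\kappa|$ couplers of sign $\operatorname{sgn}\kappa$, with the $\kappa$-end at $v$, and
- $N|\kappa'|$ couplers of sign $-\operatorname{sgn}\kappa'$, with the $\kappa'$-end at $v$.

The coefficient of $\zeta_{v'}$ in $\Sigma_v$ changes by $N(\kappa^2-\kappa'^2)$. The coefficient of $\zeta_v$ in $\Sigma_{v'}$ changes by $N(\kappa\kappa'-\kappa'\kappa)=0$. Reversing all signs negates the first quantity. By Lemma 7 we obtain one-way links of weight $\pm W$, where $W=N|\kappa^2-\kappa'^2|>0$.

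With these links and suitable biases we arrange that $\Sigma_v=W\ell_v+O(\delta)$, where

- $\ell_v=\frac12-\zeta_{v'}-\zeta_{v''}$ for the output of a NOR gate with inputs $v',v''$;
- $\ell_v=\zeta_{v'}-\frac13$ and $\ell_v=\zeta_{v'}-\frac23$ for the two outputs of a PURIFY gate with input $v'$.

A constant $K$ provides enough ports of both parities, and finitely many biases suffice. Now fix $\delta$. The degree is bounded and the set of costs is finite. All costs are positive rationals. Under the hypothesis of Lemma 8,
$$\ell_v\ge\tfrac16\ \Rightarrow\ \zeta_v>0.9,\qquad \ell_v\le-\tfrac16\ \Rightarrow\ \zeta_v<0.1.\tag{4}$$

That hypothesis concerns a set $R_v$ of boundedly many players. The profiles of $R_v$ and its neighbors that violate (4) form a compact set. On this set the largest regret in $R_v$ is continuous and positive, so it has a positive minimum. Only finitely many such local games occur, up to isomorphism. Hence (4) holds in every $\varepsilon$-equilibrium, for some $\varepsilon>0$ depending only on $g$.

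Assign 0 to $v$ if $\zeta_v<0.1$, assign 1 if $\zeta_v>0.9$, and assign $\bot$ otherwise. By (4), NOR gates are satisfied and PURIFY gates copy inputs in $\{0,1\}$. For any input of a PURIFY gate, the first output is 1 if $\zeta_{v'}\ge\frac12$, and the second output is 0 otherwise. So the assignment solves the instance. ∎

The pendant construction of [17] now removes the individual costs, at the price of changing $g$.

**Corollary 9.** *There are a strictly increasing $g'$ and a cost $c$ such that finding an $\varepsilon$-equilibrium of the fully homogeneous game is PPAD-complete, for some constant $\varepsilon>0$ and bounded degree.*

*Proof.* Apply Theorem 2 to any irregular $g$. Let the costs be $c_1,\dots,c_q$, and put $c=1+\max_jc_j$. Give $g'$ the increments
$$d'_{2+(j-1)(D+1)+l}=c+d_l-c_j\qquad(1\le j\le q,\ 0\le l\le D),$$
and let all its other increments be $c+1$. Attach $2+(j-1)(D+1)$ new pendant players to each player of cost $c_j$. In an $\varepsilon$-equilibrium the new players contribute with probability at least $1-\varepsilon$. The old players therefore form an $O(\varepsilon)$-equilibrium of the original game. ∎

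### 4.2 FPTAS and CLS-Completeness for Geometric Functions

Let $d_k=\mu+\lambda(-r)^k$, and put $\xi_v=1-(1+r)x_v\in[-r,1]$. By independence,
$$B_v=\mu+\lambda\prod_{u\sim v}\xi_u .$$
The *default* action of $v$ is 0 if $c_v\ge\mu$, and 1 otherwise. For $c_v\ne\mu$, put $R_v=(B_v-\mu)/(c_v-\mu)$. The default is a best response exactly when $R_v\le1$. The other action is a best response exactly when $R_v\ge1$.

We use the following *packing program*. It is given by a graph on $X\cup I$ and positive numbers $\theta_v$, where $I$ is independent and every vertex of $X$ has a neighbor in $I$:
$$\min_{\ell\in\mathbb R_{\ge0}^X}\ f(\ell)=\sum_{\{u,v\}\in E[X]}\ell_u\ell_v-\sum_{v\in X}\theta_v\ell_v\quad\text{subject to}\quad\sum_{u\sim v}\ell_u\le\theta_v\quad(v\in I).$$
Write $\ell_v\ge0$ also for the multiplier of $v\in I$. The KKT conditions are
$$\sum_{u\sim v}\ell_u\ge\theta_v\ \ (v\in X),\qquad\sum_{u\sim v}\ell_u\le\theta_v\ \ (v\in I),\qquad\text{with equality if }\ell_v>0.\tag{5}$$

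**Theorem 10.** *For geometric $g$, the problem $\mathrm{Nash}(g)$ has an FPTAS. With $\varepsilon$ given in binary, it lies in CLS.*

*Proof.* Change each cost by at most $\varepsilon/2$ so that $|c_v-\mu|\ge\varepsilon/2$. Among the players who have $R_v>1$ when everybody plays her default, choose a maximal independent set $I$.

Let $a$ be the pure profile in which exactly the players of $I$ deviate from their defaults, and put $\rho_v=R_v(a)$. Then $\rho_v>1$ on $I$. Let $X=\{v\notin I:\rho_v>1\}$. By maximality, every vertex of $X$ has a neighbor in $I$. For $v\in X\cup I$ put $\theta_v=\ln\rho_v$, which is at most $\ln(2|\lambda|/\varepsilon)$.

Take a solution of (5), extend it by zero, and set $\xi_v=\xi_v(a)\exp(-\ell_v)$. Then
$$R_v=\rho_v\exp\Big(-\sum_{u\sim v}\ell_u\Big).$$
Players outside $X\cup I$ have $R_v\le1$ and play their defaults. By (5), the other players also best-respond. If (5) holds only after each $\theta_v$ is changed by at most $\eta$, every regret is at most $|\lambda|(\exp(\eta)-1)$. So some $\eta=\Theta(\varepsilon)$ suffices, and logarithms and exponentials can be computed with polynomially many bits.

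Let $\ell^+$ be the projection of $\ell-\nabla f(\ell)/n$ onto the feasible polytope. By the optimality conditions of the projection, $\ell^+$ is a KKT point after each $\theta_v$ is changed by at most $2n\|\ell^+-\ell\|$. It thus suffices to find a feasible $\ell$ with $\|\ell^+-\ell\|\le\eta/(4n)$. This is the problem GD-Fixpoint, which is in CLS [9, Theorems 5.1 and 6.1].

Each step $\ell\mapsto\ell^+$ decreases $f$ by at least $\frac n2\|\ell^+-\ell\|^2$, and $|f|$ is bounded by a polynomial in $n$ and $\log(1/\varepsilon)$. So $\mathrm{poly}(n,1/\varepsilon)$ steps suffice. Rounding the iterates down to a fine grid keeps them feasible and of polynomial size. ∎

For $r<1$, the dependence on $1/\varepsilon$ cannot be made polylogarithmic unless CLS is solvable in polynomial time.

**Theorem 11 ($\star$).** *If $g$ is geometric with $r<1$, then $\mathrm{Nash}(g)$ with $\varepsilon$ given in binary is CLS-complete.*

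### 4.3 Tractable Results

For $r=1$ a pure equilibrium may fail to exist, since two adjacent players can play matching pennies. An exact mixed equilibrium is nevertheless easy to find.

**Theorem 12.** *If $g$ is geometric with $r=1$, an exact equilibrium can be computed in polynomial time.*

*Proof.* Put $\chi_v=(c_v-\mu)/\lambda$. Player $v$ is indifferent if $\prod_{u\sim v}\xi_u=\chi_v$. Her default is a best response if this product has absolute value at most $|\chi_v|$.

Fix every player with $|\chi_v|\ge1$ at her default and remove her. While an edge remains, do the following.

1. Choose a non-isolated $v$ with the smallest $|\chi_v|$, and a remaining neighbor $v'$ of $v$ with the smallest $|\chi_{v'}|$.
2. Fix all other remaining neighbors of $v$ and $v'$ at their defaults.
3. In the original graph, all other neighbors of $v$ and $v'$ now have $\xi=\pm1$. Set $\xi_{v'}=\pm\chi_v$ and $\xi_v=\pm\chi_{v'}$, with the signs that make both players indifferent.
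4. Remove $v$, $v'$ and their neighbors.

A player $w$ fixed in step 2 has a neighbor $u\in\{v,v'\}$ with $|\xi_u|\le|\chi_w|$, by the choices in step 1. So her default is a best response whatever happens later. At the end, each remaining player has only neighbors fixed at their defaults, and we give her a best response. ∎

**Theorem 13.** *For saturated $g$, the problem $\mathrm{Nash}(g)$ has an FPTAS.*

*Proof.* Let $S=\max_kd_k$. Fix the players with $c_v\ge S$ at 0, which is always a best response for them. Fix the 2-core of the remaining graph at 1. Its players have count at least 2, so $B_v=S>c_v$.

The other players induce a forest, on which we adapt the dynamic program of [14]. Restrict probabilities to multiples of $\eta$, where $1/\eta$ is an integer. The value $B_v$ depends only on $\pi=(\Pr[n_v=0],\Pr[n_v=1])$. Adding a neighbor with probability $y$ maps $\pi$ to
$$\big((1-y)\pi_0,\ y\pi_0+(1-y)\pi_1\big).$$
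This map does not expand the $\ell_1$ norm. So if we add the neighbors in a fixed order and round $\pi$ down to the grid each time, the computed regret has error $O(nS\eta)$.

Root each tree. For each $v$ and each choice of probabilities for $v$ and her parent, record whether her subtree can be completed with all computed regrets at most $\varepsilon/2$. To decide this, process the children in order and keep the reachable values of $\pi$, of which there are $O(\eta^{-2})$.

For a small enough $\eta=\Theta(\varepsilon/(nS))$, a rounded exact equilibrium of the forest game is accepted, and every accepted profile is an $\varepsilon$-equilibrium. ∎

**Observation 14** (see [15] for the concave case)**.** *If $g$ is concave or convex, a pure equilibrium can be computed in polynomial time.*

*Proof.* In the concave case each player has a half-integer threshold $\theta_v\in[-1,n]$. Action 1 is a best response at counts below it, and action 0 at counts above it. A local minimum of $\sum_{\{u,v\}\in E}x_ux_v-\sum_v\theta_vx_v$ on $\{0,1\}^n$ is then an equilibrium, and local search finds one in $O(n^2)$ steps. In the convex case the two actions are exchanged, and we take a local maximum. ∎

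Theorems 2, 10 and 13 and Observation 14 together prove Theorem 1.

## 5 Conclusion and Future Work

We have classified the complexity of approximate equilibria in homogeneous BNPG games for every strictly increasing rational-valued benefit function. Apart from the geometric and saturated families, any failure of both concavity and convexity makes the problem PPAD-complete.

Three questions remain. For saturated functions that are not convex, we do not know the complexity at exponentially small error. We have not classified functions with $g(k+1)=g(k)$ for some $k$. Finally, Corollary 9 gives one hard fully homogeneous game, and classifying all pairs $(g,c)$ is open.

## A Missing Proofs

**Proof of Lemma 4.** We use the following observation.

$(*)$ If a $\sigma$-peak $(i,t)$ has $i+3t\ge0$ and is not of type A, then $(i+3t,-t)$ is also a $\sigma$-peak. Of these two, the one with second coordinate $-s$ has type B, unless it is $(0,1)$.

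Identify $\varphi_L$ with the vector $(e_L,e_{L+1})$. Call $\sigma$ *rich* if the $\varphi_L$ with $e_{L+\sigma}\ne0$ span $\mathbb R^2$. Richness implies condition 2. Condition 1 holds for $\sigma=0$, because $(d_k)$ is not monotone.

*Case 1: 0 is not rich.* Then there is $\rho$ with $e_{L+1}=\rho e_L$ whenever $e_L\ne0$. Both signs occur, so $\rho\le0$. In each subcase we give a usable peak whose base satisfies $e_k=0\ne e_{k+1}$. Then $\varphi_k$ and $\varphi_{k+1}$ are independent.

Suppose that $\rho=0$. No two consecutive $e_l$ are non-zero, and every $e_b<0$ gives a 0-peak $(b,1)$.

- If $e_{i-1}>0$ for some $i\ge2$, then $(i,-1)$ is a 0-peak of type B.
- Otherwise $e_0$ is the only positive term, and any $e_i<0$ gives a 0-peak $(i,1)$ of type A.

Suppose that $\rho<0$, and let $e_j$ be the first non-zero term. Positivity of $(d_k)$ forces $\rho\ge-1$. Since $g$ is not geometric, $j\ge1$.

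- If $\rho>-1$ and $e_j<0$, then $(j,1)$ is a 0-peak of type A.
- If $\rho>-1$ and $e_j>0$, then $(j+1,1)$ and $(j+1,-1)$ are 0-peaks, so the latter has type B.
- If $\rho=-1$, then $(j+1,-1)$ is a $\sigma$-peak of type C for one value of $\sigma$. Condition 1 holds for both values.

*Case 2: 0 is rich.* If there is a 0-peak other than $(2,-1)$, we are done by $(*)$. Otherwise $\max(d_j,d_{j+1})$ is non-decreasing for $j\ge0$ and non-increasing for $j\ge1$. So it equals $S=\max_ld_l$ for all $j\ge1$.

Since $g$ is not saturated, $d_m<S$ for some $m\ge2$. Then $d_{m-1}=d_{m+1}=S$ and $e_m=-e_{m-1}>0$. Thus condition 1 also holds for $\sigma=1$.

Suppose that 1 is not rich. Then $e_L=-e_{L+1}$ whenever $e_{L+1}\ne0$. So the non-zero terms form an initial segment, which is finite because $g$ is not geometric. Let $e_i$ be its last term. Then $i\ge2$ and $d_i<S=d_{i+1}=d_{i+2}=\cdots$. Hence $(i,1)$ is a 1-peak of type A. The vectors $\varphi_k=(-e_i,e_i)$ and $\varphi_{k+1}=(e_i,0)$ are independent.

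Suppose finally that 1 is rich, so that any usable peak will do. If $d_j\ne d_{j+2}$, then $(j,1)$ or $(j+2,-1)$ is a peak. If this happens for some $j\ge2$, then $(*)$ gives a usable peak.

Otherwise let $j\le1$ be the last index with $d_j\ne d_{j+2}$. It exists because $g$ is irregular. From index $j+1$ on, the sequence alternates between $S$ and $d_m$. If $d_j<d_m$, then $(j,1)$ is a 1-peak of type A. If $d_m\le d_j\le S$, then $(j+2,-1)$ is a peak of type C. ∎

**Proof of Lemma 5.** Let $x$ be the probability with which the cell plays 1, and call the root $\gamma$.

*Case $\sigma=0$.* Here $d_{i-1}\le d_{i-2}<d_i$. Give $\gamma$ shift $i-2$ and a cost $F_{i-1}(\theta')$ strictly between $d_{i-2}$ and $d_i$. Attach a switch that plays 1 if $x_\gamma<\frac12$ and 0 if $x_\gamma>\frac12$.

If the switch plays 1, then $B_\gamma=F_{i-1}(x)$. If it plays 0, then $B_\gamma=F_{i-2}(x)<c_\gamma$. In general $B_\gamma$ is a convex combination of these two values. So $x_\gamma\le\frac12$ always, $x_\gamma=0$ if $x<\theta'$, and $x_\gamma=\frac12$ if $x>\theta'$. Take $\tau=\frac12$ and $\theta=\min(\theta',1-\theta')$.

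*Case $\sigma=1$.* Here $d_i<d_{i-2}\le d_{i-1}$. Give $\gamma$ a neighbor $\gamma'$ with shift $i-2$ and a cost $F_{i-1}(\tau)$ strictly between $d_i$ and $d_{i-2}$. Attach to $\gamma'$ a switch that plays 0 if $x_{\gamma'}<\frac12$ and 1 if $x_{\gamma'}>\frac12$. As above, $x_{\gamma'}\ge\frac12$ always, $x_{\gamma'}=1$ if $x_\gamma<\tau$, and $x_{\gamma'}=\frac12$ if $x_\gamma>\tau$.

Give $\gamma$ shift $i$ and cost $F_{i+1}(\frac14)$, and note that $F_{i+1}$ is decreasing. If $x_{\gamma'}=1$, then $B_\gamma=F_{i+1}(x)$. If $x_{\gamma'}=\frac12$, then $B_\gamma=(d_i+d_{i+1})/2<c_\gamma$. Again $B_\gamma$ is always a convex combination of these values. So $x_\gamma\le\tau$ always, $x_\gamma=0$ if $x>\frac14$, and $x_\gamma=\tau$ if $x<\frac14$. Take $\theta=\frac14$. ∎

**Proof of Theorem 11.** Membership is Theorem 10. We first show that solving (5) is CLS-hard, and then encode (5) in a game.

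*From a box to a packing program.* Take a quadratic polynomial on $[0,1]^n$. After positive scaling, its quadratic part is a sum of polynomially many terms $\pm2^{-l}z_jz_{j'}$, with $l$ polynomially bounded.

We use non-negative variables and equations saying that a sum of distinct variables is 1. These express complements ($y+\bar y=1$), and hence copies. They also express halves ($\bar y+y'+y''=1$, with $y''$ a copy of $y'$). Using fresh copies and $-z_j=(1-z_j)-1$, each term becomes a product of two new variables plus a linear term.

This gives an objective $Q$ on a polytope $\{y\ge0:Ay=\mathbf1\}$ that is affinely equivalent to the box. For linear constraints, a KKT point is a point with no feasible direction of negative derivative. So the KKT points of the two problems correspond.

Relax the equations to $Ay\le\mathbf1$ and subtract $M\,\mathbf1^{\mathsf T}Ay$ from $Q$. By Hoffman's bound [13], a feasible $y$ is within distance $2^{\mathrm{poly}}\|\mathbf1-Ay\|_1$ of a feasible $y^*$ with $Ay^*=\mathbf1$. For a large $M=2^{\mathrm{poly}}$, the direction $y^*-y$ therefore has negative derivative unless $Ay=\mathbf1$. Hence every KKT point of the relaxed problem is a KKT point of the unrelaxed one. For large $M$ all linear coefficients are negative, so the relaxed problem is a packing program.

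*From a packing program to a game.* Use the graph on $X\cup I$. Choose $\delta=2^{-\mathrm{poly}}$ with $\exp(2\delta\theta_v)<\min(1/r,5/4)$ for all $v$. Let $\rho_v$ be a sufficiently accurate rational approximation of $\exp(\delta\theta_v)$.

Give $v$ a shift $l\in\{0,1\}$ and the cost $\mu+\lambda(-r)^l/\rho_v$. This cost lies between $d_0$ and $d_1$, so it is positive. Choose $l$ so that the default is 0 on $X$ and 1 on $I$. Attach to every $v\in X$ a switch that plays 0 if $x_v<\frac14$ and 1 if $x_v>\frac14$. Then $R_v=\rho_v\prod_{u\sim v}\xi_u$, where the product omits the players that form the shift.

Take an $\varepsilon$-equilibrium for a sufficiently small $\varepsilon=2^{-\mathrm{poly}}$. Move every player with $|B_v-c_v|>\sqrt\varepsilon$ to her better action. Each probability changes by at most $\sqrt\varepsilon$, so the result is an exact equilibrium for costs changed by $O(n\sqrt\varepsilon)$.

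We analyze this perturbed game and keep the name $\rho_v$. The shift players still play 1, the switches have thresholds in $(\frac15,\frac13)$, and $1<\rho_v<\min(1/r,5/4)$. In particular:

$(**)$ A player of $X$ who has a neighbor $u$ with $|\xi_u|\le r$ plays 0.

Applying $(**)$ to the switches gives $x_v<\frac13$, and hence $\xi_v>0$, on $X$. Suppose that $x_v\ge\frac15$ for some $v\in X$. A neighbor $u\in I$ then has $R_u\le\frac45\rho_u<1$ and plays 1, which contradicts $(**)$. So all switches play 0.

Suppose that $\xi_u\le r$ for some $u\in I$. By $(**)$ all neighbors of $u$ play 0. Then $R_u=\rho_u>1$ and $\xi_u=1$, a contradiction.

Thus $\xi_v>0$ on $X\cup I$. Action 0 is therefore a best response for each of these players, and she is indifferent if $\xi_v<1$. With $\ell_v=-\delta^{-1}\ln\xi_v$, this is exactly (5) with $\delta^{-1}\ln\rho_v$ in place of $\theta_v$. The two sets of data agree to any prescribed polynomial number of bits.

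Finally, require $\ell_v=0$ outside the support found, and equality in (5) on it. This is a rational linear system of polynomial size. The least violation of an infeasible system of that size is at least $2^{-\mathrm{poly}}$, as it is the optimum of a linear program. So for sufficient accuracy our system is feasible, and linear programming returns an exact solution of (5). ∎
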